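# Closed decision boundaries and a sharp transition for isotropic exponential inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** At small noise and fixed spike probability $p\le 1/2$, a binary neuron is most informative when its decision boundary has the least probability-weighted area. We study this minimum, over all boundaries, for inputs with density proportional to $e^{-|\mathbf r|}$ in any dimension $d\ge2$. Every optimal boundary is a closed, strictly convex surface of revolution. A sphere about the origin is optimal if and only if its radius is at least $d+1$, which gives the exact minimum up to an explicit probability $p_c$. Between $p_c$ and $1/2$ the rotational symmetry is broken. As $d\to\infty$ we find the minimum in this window to relative order $1/d$, and show that in the interior of the window the rescaled boundaries converge locally to quadrics of explicit eccentricity. At $p=1/2$ the optimum improves on a bisecting plane by the factor $1-9/(98d)+o(1/d)$.

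---

A sensory neuron reduces a signal with many components to a train of identical spikes. A long-standing hypothesis holds that it loses as little information as possible in doing so [1]. Sharpee and Bialek [2] turned the simplest version of this hypothesis into geometry: weak noise destroys information only near the surface that separates spiking from silence, so this surface should carry as little probability as possible. They derived a local equation for its curvature and solved it for Gaussian inputs and for two independent exponential inputs. Among the exponential solutions they compared, closed contours were best for rare spikes and extended contours were best near $p=1/2$.

A local equation supplies candidates, but it does not say whether some other boundary does better, and real stimuli have far more than two dimensions. For Gaussian inputs the isoperimetric inequality settles both points in favor of planes [3]. Here we treat the rotationally invariant exponential density, a simple model for the heavy tails and approximate spherical symmetry of filter responses to natural images [4].

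For this density Huet bounded the minimum to within universal constant factors [5]. Rosales, Cañete, Bayle and Morgan showed that a centered sphere is stable exactly when the logarithm of the density has nonnegative second radial derivative there [6]. The exponential is thus the borderline case, in which the second variation decides nothing. The closest work is that of Kolesnikov and Zhdanov [7], who reduced the problem for radial densities to an ordinary differential equation and described the planar optima for $\exp(-r^\alpha)$ numerically. We use the same reduction, as Chambers did for log-convex densities [8], and control its solutions in every dimension by comparing them with conic sections.

Let $d\ge2$, $m=d-1$ and $r=|\mathbf r|$. The neuron spikes on a domain $G$ of probability $p$ with boundary $\gamma$. In the small noise approximation of Ref. [2], the noise entropy in units of the noise amplitude is

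$$H=\int_\gamma P\,ds,\qquad P(\mathbf r)\propto e^{-r}.\tag{1}$$

We write $H_{\min}(p)$ for its minimum over all sets of locally finite perimeter, ignoring differences of measure zero. Exchanging the two responses lets us assume $0<p\le1/2$. Define

$$j(r)=\frac{r^me^{-r}}{m!},\qquad Q(R)=\int_R^\infty j(r)\,dr,\qquad p_c=Q(d+1)<\tfrac12 .\tag{2}$$

Thus $p_c=4e^{-3}\approx0.20$ for $d=2$, and $p_c\approx0.45$ for $d=100$. We prove three statements.

**(A)** If $p\le p_c$, the only optimal spiking domain is $\{r>R\}$ with $Q(R)=p$, so that $H_{\min}(p)=j(R)$. No centered sphere of radius less than $d+1$ is optimal, whichever side spikes.

**(B)** If $p_c<p\le1/2$, every optimal silent region is a bounded, smooth, strictly convex body of revolution that contains the origin and is not a ball. At $p=1/2$ this holds up to exchanging the responses. We call the boundary an ovoid.

**(C)** Fix $0\le\zeta<4/3$, put $p=\frac12-\zeta/\sqrt{2\pi d}$, and let $a\in[\sqrt{3/7},1)$ solve

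$$\tfrac73a^3-a=\zeta .\tag{3}$$

Then, as $d\to\infty$,

$$\sqrt{2\pi d}\;H_{\min}(p)=1+\frac1d\Big(\frac14+\frac{a^4}2-\frac{7a^6}3\Big)+o(1/d).\tag{4}$$

If $\zeta>0$, the optimal boundaries also satisfy

$$r\,(1+\varepsilon\cos\theta)=d+o(d),\qquad \varepsilon=\sqrt{a^{-2}-1},\tag{5}$$

uniformly on $r\le Cd$ for each fixed $C$. Here $\theta$ is the angle from the boundary point nearest the origin.

We start from some standard facts. Optimal domains exist because the total mass is finite [6]. Replace the section of $G$ on each centered sphere by a cap of equal area around $\theta=0$. This preserves $p$ and does not increase $H$ [9]. The resulting optimal boundary is an embedded $C^1$ surface of revolution, smooth away from the origin [10].

Let $\hat{\mathbf n}$ be its normal, $\kappa_i$ its principal curvatures, and $u=\hat{\mathbf n}\cdot\mathbf r/r$. The first and second variations give [2, 6]

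$$\sum_i\kappa_i=u-\lambda,\tag{6}$$

$$\int_\gamma\Big[|\nabla\psi|^2-\Big(\sum_i\kappa_i^2+\frac{1-u^2}{r}\Big)\psi^2\Big]P\,ds\ge0 .\tag{7}$$

Here $\psi$ is any smooth function with $\int_\gamma\psi P\,ds=0$ and compact support away from the origin. The constant $\lambda$ is the derivative of $H$ with respect to the probability of the region into which $\hat{\mathbf n}$ points. Since $P$ is log-concave, $H_{\min}$ is concave [11], and $\lambda$ is the slope of a supporting line. By symmetry about $1/2$, if $\lambda>0$ then that region has probability at most $1/2$.

Consider first the centered spheres. Put $z=\cos\theta$ and compare the sphere of radius $R$ with the ellipsoids $r=R/(1+x)$, where $x=x_0+\varepsilon z$ and $\varepsilon$ is small. With $\omega(x)=(1+x)^{-m-2}e^{Rx/(1+x)}$ we have

$$Q(r)=Q(R)+R\,j(R)\int_0^x\omega\,dt,\qquad \frac{j(r)}{j(R)}=(1+x)^2\omega=1+\int_0^x(R-m-mt)\,\omega\,dt .\tag{8}$$

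Let $\langle\cdot\rangle$ denote the average over directions. Choose $x_0$ so that $\langle\int_0^x\omega\,dt\rangle=0$, which keeps the probability fixed. Expanding $H=\langle j(r)[1+\varepsilon^2(1-z^2)/(1+x)^2]^{1/2}\rangle$ gives

$$\frac H{j(R)}-1=\Big\langle\frac{\varepsilon^2}2(1-z^2)\,\omega-\frac{\varepsilon^4}8(1-z^2)^2-m\int_0^xt\,\omega\,dt\Big\rangle+O(\varepsilon^5).$$

With $\rho=d+1-R$ we have $\omega=1-\rho x+\frac12(\rho^2+2\rho-m-2)x^2+O(x^3)$. Also $\langle z^2\rangle=1/d$ and $\langle z^4\rangle=3/[d(d+2)]$, so $x_0=\rho\varepsilon^2/(2d)+O(\varepsilon^4)$. The quadratic terms cancel, and the quartic term is

$$m\varepsilon^4\Big[\frac{\rho^2}{8d^2}-\frac{\rho^2+2\rho}{8d(d+2)}\Big]=-\frac{m\,(d+1-R)(R-1)}{4d^2(d+2)}\,\varepsilon^4 .\tag{9}$$

Spheres with $1<R<d+1$ are therefore not optimal. Spheres with $R\le1$ are not optimal either, and a plane through the origin cannot be a component of an optimal boundary [12].

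To find the remaining candidates, follow one component of a symmetrized optimal boundary in a meridian half-plane. Let $y=r\sin\theta$, and let the normal have polar angle $\varphi=\theta-\beta$. The sections are caps, so the normal pointing into $G$ has $0\le\beta\le\pi$. We have $u=\cos\beta$, and we put $\tau=\sin^2\beta$. With dots for derivatives in arc length,

$$\dot r=\sin\beta,\qquad r\dot\theta=u,\qquad \dot y=\cos\varphi,\qquad \kappa+(m-1)k=u-\lambda,\tag{10}$$

where $\kappa=\dot\varphi$ and $k=\sin\varphi/y$. Reversing both the normal and the axis preserves these equations and changes the signs of $u,\kappa,k,\lambda$.

If $\sin\beta$ vanishes off the axis, it has a minimum there, so $\dot\beta=0$ and $\kappa=k=u/r$. Uniqueness for Eq. (10) then makes the component a centered sphere. Otherwise $r$ increases strictly. The meridian is then an arc that leaves the axis at some radius $r_-$, and either returns to it at $r_+$ or goes to infinity.

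On such an arc, use primes for $d/dr$ and put $\Delta=k-\kappa=mk-u+\lambda$. Since $k'=-\Delta y'/y$,

$$(ru)'=r\kappa,\qquad (y^m\Delta)'=-y^mu',\qquad -u'=\Delta+\frac{z\sin\beta}{y}.\tag{11}$$

Where $u>0$, define

$$q=\frac{\tan\beta}{y},\qquad\Lambda=\frac ku,\qquad\nu=\frac{\Delta}{u\tau},\qquad\delta=\nu-\Lambda .$$

Equations (10) and (11) give

$$\frac{d(1/r)}{dz}=q,\quad \Lambda=\frac1r-zq,\quad \frac{y'}y=\Lambda+\frac{zq}\tau,\quad q'=q\delta,\quad \Lambda'=-zq\delta .\tag{12}$$

Thus $q$ and $\Lambda$ are the slope and intercept of the tangent to the graph of $1/r$ against $z$. Conics with a focus at the origin are straight lines in this graph, and $\delta$ measures the departure from them. With $L(u)=(1-\lambda/u)/(m-\tau)$, the curvature equation becomes

$$m\Lambda=1-\frac\lambda u+\tau\nu,\qquad \delta=\frac{m-\tau}{m}(\nu-L)=\frac{m-\tau}{\tau}(\Lambda-L).\tag{13}$$

The argument rests on one further quantity, $E$. Regarding $\beta$ as a function of $u\in(0,1]$, set

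$$S=u\tau\tan^m\beta,\qquad T=\int_u^1\tan^m\beta\,du,\qquad E=\nu S-T,\qquad E_0(u)=LS-T .$$

Then $\delta$ has the sign of $E-E_0(u)$, and $E_0(1)=0$. Differentiation gives

$$\frac{dS}{du}=-(m-1+3u^2)\tan^m\beta,\qquad \frac{dE_0}{du}=mu\tan^m\beta\,\frac{dL}{du},\qquad \frac{dL}{du}=\frac{\lambda(m-1+3u^2)-2u^3}{u^2(m-\tau)^2}.\tag{14}$$

In particular $T/S>1/(m+2)$, and $T/S\to1/(m+2)$ as $u\to1$. Since $E=q^my^m\Delta-T$, Eqs. (11)–(13) yield

$$E'=m\delta\,(E+T)=(m-\tau)\,\nu\,(E-E_0).\tag{15}$$

The ratio $Z=E/q^m=y^m(\Delta-T\cot^m\beta)$ therefore obeys

$$Z'=b\,(Z-E_0/q^m),\qquad b=(m-\tau)\,T/S .\tag{16}$$

The coefficient $b$ is positive and continuous on $0<u\le1$, and is at least $(m-1)/(m+2)$. Also $0\le T\cot^m\beta\le1$, so $Z$ vanishes on the axis.

We now show that the arc is closed and surrounds the origin. The first step is that *if $\lambda\le0$, no point of the arc has $u>0$ and $Z<0$.* In this case $E_0>0$ on $(0,1)$ by Eq. (14). From such a point onward, $Z'\le bZ<0$ and $\delta<0$. So $q$ decreases, and the bound $\tan\beta\le qr$ keeps $u$ positive. Since $Z$ cannot return to zero, the arc is unbounded. For $m\ge2$, $-Z$ grows exponentially, so $\Delta\le1+Z/r^m\to-\infty$ and $\kappa\to+\infty$. This contradicts $(ru)'=r\kappa$ and $u\le1$. For $m=1$ we have $(ru)'\ge ru$, which also contradicts $u\le1$.

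This step rules out arcs through the origin [13]. So $r_->0$, and we choose the orientation with $u=1$ and $\theta=0$ at $r_-$. If $\lambda\le0$, Eq. (16) would make $Z$ negative immediately. Hence $\lambda>0$.

At an end on the axis with $u=1$ we have $\kappa=k=(1-\lambda)/m$, so $u'\to(1-\lambda)/m-1/r$. This limit is not zero. Otherwise a centered sphere would solve Eq. (6) and touch our surface from one side, and the strong maximum principle would make the two coincide. Thus $u'<0$ and $\Delta>0$ just after $r_-$.

By Eq. (11), $(e^{-r}y^m\Delta)'$ has the sign of $z$, and $z$ decreases while $u>0$. If $\Delta$ vanished off the axis before $u$ did, we would have $z<0$, $\Delta<0$ and $u'>0$ from then on. The quantity $e^{-r}y^m\Delta$ could not return to zero, so the arc would be unbounded. But $r\theta'\ge u$ would then make $\theta$ unbounded too.

If instead $u$ has a first zero, then $\Delta\ge0$ and $u'=\kappa\le-\lambda/m$ there. Just beyond it $u<0<\Delta$, and reversing the orientation produces the excluded case $\lambda<0$, $u>0$, $Z<0$.

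Hence $u>0$ and $\Delta>0$ throughout the open arc, and $u'<\kappa\le(u-\lambda)/m$. If $u$ were ever at most $\lambda$, it would go on falling and could neither stay positive forever nor return to $1$. So

$$u>\lambda>0,\qquad \nu>0,\qquad k>0 .\tag{17}$$

Now $r\theta'>\lambda$, so the arc returns to the axis at $\theta=\pi$ with $r_+<\infty$.

Put $R=m/(1-\lambda)$. At both ends $\Lambda\to1/R$, and $q\to q_\pm=|1/r_\pm-1/R|>0$. Since $(y^m\Delta)'=T'/q^m$, l'Hôpital's rule gives $\nu S/T\to1$. At both ends, therefore,

$$E\to0,\qquad \delta\to\frac1{m+2}-\frac1R .\tag{18}$$

We next locate these closed solutions relative to the sphere of radius $d+1=m+2$. The function $2u^3/(m-1+3u^2)$ increases from $0$ to $2/(m+2)$ on $(0,1]$. If $\lambda\ge2/(m+2)$, Eq. (14) gives $E_0<0$ on $(0,1)$. Then $Z'>bZ$, and $Z$ cannot vanish at both ends. Therefore

$$\lambda<\frac2{m+2},\qquad R<m+2,\tag{19}$$

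and $\delta<0$ near both ends. Define $u_*\in(\lambda,1)$ by $2u_*^3=\lambda(m-1+3u_*^2)$. Both $L$ and $E_0$ increase strictly up to $u_*$ and decrease strictly after it. Let $E_*=E_0(u_*)>0$. Four consequences follow.

(i) *Everywhere $E<E_*$.* By Eq. (15), $E'\ge(m-\tau)\nu(E-E_*)$. Having reached $E_*$, the function $E$ could not return to zero.

(ii) *Wherever $\delta>0$ we have $u<u_*$.* Let $(r_1,r_2)$ be a maximal interval with $\delta>0$. On its closure $E_0(u)\le E<E_*$, so $u\ne u_*$. Suppose that $u>u_*$ there.

At the endpoints $E=E_0(u)$ and $E'=0$, which forces $u'(r_1)\ge0\ge u'(r_2)$. Also $q'=0$ at the endpoints, so $y=\tan\beta/q$ has $y'(r_1)\le0\le y'(r_2)$. Since $k>0$ we have $0<\varphi<\pi$, and hence $\varphi(r_1)\ge\pi/2\ge\varphi(r_2)$.

In particular $z<0$ on the interval. So $\Lambda$ increases there, and $\Lambda\le\Lambda(r_2)=L(u(r_2))\le L(u_*)$. Then

$$\frac\kappa u=1-\frac\lambda u-(m-1)\Lambda>1-\frac\lambda{u_*}-(m-1)L(u_*)=u_*^2L(u_*)>0 .$$

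This makes $\varphi$ strictly increasing, a contradiction.

(iii) *If $r>r_-$ and $q\ge q_-$, then $E>0$.* Let $U$ be the inverse of $E_0$ on $[\lambda,u_*]$. It is defined at every value taken by $E$, because $E_0(\lambda)=-T(\lambda)<E<E_*$. Put $D(E)=E+T(U(E))$. This is the value of $LS$ at $U(E)$, so it is positive.

Where $\delta>0$ we have $E'>0$ and, by (ii), $u<U(E)$. Where $\delta<0$ we have $E'<0$ and $u>U(E)$. As $T$ is decreasing, in both cases

$$m\,\frac{q'}q=\frac{E'}{E+T(u)}<\frac{E'}{D(E)} .$$

Both sides vanish where $\delta=0$. Integration gives $m\ln(q/q_-)<\int_0^E dt/D(t)$, which proves the claim. In particular $q_+<q_-$.

(iv) *The whole surface lies inside a quadric:*

$$\frac1r>\frac1{d+1}+q_-z .\tag{20}$$

To see this, minimize $1/r-q_-z$ over $-1\le z\le1$. Its derivative is $q-q_-$, so the minimum is not at $z=-1$. At $z=1$ the value is $1/R>1/(m+2)$. At an interior minimum $q=q_-$ and $\delta\le0$, and $E>0$ by (iii). The value there is $\Lambda\ge\nu>T/S>1/(m+2)$.

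Equation (20) bounds the probability outside the surface. Write $r=(d+1)/(1+x)$ and use Eq. (8) with $R$ replaced by $d+1$. Then $d\ln\omega/dx=-(d+1)x/(1+x)^2$, so $\omega(x)\ge\omega(-x)$ for $0\le x<1$. By Eq. (20), the values of $x$ in two opposite directions satisfy $x_1+x_2>0$. Hence $\int_0^{x_1}\omega+\int_0^{x_2}\omega>0$, and averaging over directions gives [14]

$$\langle Q(r)\rangle>p_c .\tag{21}$$

The same estimates give convexity. For $m=1$, $\kappa=u-\lambda>0$. For $m\ge2$ we claim that

$$0<\nu<\frac1{m-1}.\tag{22}$$

Where $\delta\le0$, this follows from $\nu\le L$. Where $\delta>0$ we have $u<u_*$, and $S/(m-1)-T$ decreases with $u$ by Eq. (14). Its value at $u_*$ exceeds $E_*$, so $\nu\ge1/(m-1)$ would contradict (i).

Now differentiate the curvature equation and use $\tau y'/y=1/r-uk$:

$$\kappa'=\kappa-\frac ur+(m-1)\Delta\frac{y'}y=\kappa-\frac ur+(m-1)u\nu\Big(\frac1r-uk\Big)<\kappa .\tag{23}$$

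Thus $e^{-r}\kappa$ decreases to a positive value at $r_+$, and $\kappa>0$ everywhere. The surface is strictly convex. It is not a sphere, because $\Delta>0$.

We can now assemble (A) and (B). Every component of a symmetrized optimal boundary is compact and avoids the origin. There is only one, since a function $\psi$ that is constant on each of two components would violate Eq. (7). If it is a centered sphere, its radius is at least $d+1$ and its exterior has probability at most $p_c$. Otherwise it is an ovoid, and its exterior has probability in $(p_c,1/2]$ by Eq. (21) and $\lambda>0$. Finally, any optimal domain is a rotation of its symmetrization [9].

We turn to high dimensions. The Edgeworth expansion [15], with $\Phi$ the normal distribution function, reads

$$Q(d+\xi\sqrt d)=1-\Phi(\xi)+\frac{(\xi^2-1)\Phi'(\xi)}{3\sqrt d}+o(d^{-1/2}),\tag{24}$$

uniformly in $\xi$. Hence $p_c$ corresponds to $\zeta\to4/3$. Fix $0<\zeta<4/3$, so that the optimum is an ovoid for large $d$. By Eq. (19) we may pass to a subsequence on which $m\lambda\to\ell\in[0,2]$.

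To see that $\ell>0$, reflect each silent point $\mathbf r-t\hat{\mathbf n}$ through its nearest boundary point $\mathbf r$. This map is defined almost everywhere, and by convexity it is injective into $G$. Its Jacobian is $\prod_i(1+t\kappa_i)/(1-t\kappa_i)\ge e^{2t(u-\lambda)}$. Moreover

$$|\mathbf r+t\hat{\mathbf n}|-|\mathbf r-t\hat{\mathbf n}|=\frac{4tru}{|\mathbf r+t\hat{\mathbf n}|+|\mathbf r-t\hat{\mathbf n}|}\le2tu .$$

So the map multiplies probability by at least $e^{-2\lambda t}$. It follows that $p\ge1-p-2\lambda\bar t$, where $\bar t$ is the mean distance of the input from $G$. This distance has variance $O(d)$ [16] and vanishes with probability $p$, so $\bar t=O(\sqrt d)$. Thus $\ell$ is at least a positive multiple of $\zeta$.

Next, $r_-/m$ stays away from zero. From $0<\kappa<u/m$ and Eq. (11),

$$r_-\le ru\le r_-e^{r/m}.\tag{25}$$

With $w=y^me^{-r}$, Eq. (23) gives $(w\kappa)'=w[(u^3-\lambda)y'/y-u^2k]$, or equivalently

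$$\big[w(u^3-\lambda-m\kappa)\big]'=w\,(3u^2u'+u^2\Delta+\lambda\tau).$$

Integrating over the arc and using $-u'<u/r$, we obtain

$$\lambda\int w\tau\,dr\le3\int\frac{wu^3}{r}\,dr .\tag{26}$$

Suppose $r_-/m\to0$. Since $r_+>R>m$, Eq. (25) shows that the arc covers $m/2\le r\le2m$ and that $u\to0$ uniformly there. Also $z\sin\beta/y=u/r-k=O(u/m)$, so $\sin\theta\to1$ there. On this interval $w=(1-o(1))^mr^me^{-r}$, while $w\le r^me^{-r}$ everywhere. The rest of the arc therefore contributes an exponentially small fraction of $\int w\,dr$ to either integral in Eq. (26). This gives $m\lambda\to0$, a contradiction.

It follows that $u$ is bounded below on $r\le Cm$. Equations (13) and (22) give $m\Lambda=1+O(1/m)$ and $|\delta|<1/(m-1)$ there. Since $1/r\ge\Lambda$ for $z\ge0$, with equality at $z=0$, the radius at $z=0$ is $r_0=m+O(1)$. Along a further subsequence $u(r_0)\to a\in(0,1]$, and so $mq(r_0)\to\varepsilon=\sqrt{a^{-2}-1}$.

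Let $X(z)=m/r$. On $r\le Cm$ the ratio $q/q(r_0)$ is bounded above and below, and

$$X-zX_z=1+O(1/m),\qquad X_{zz}=-mq^2r^2\delta=O(1).$$

Use Taylor's formula for $|z|\le m^{-1/2}$, and integrate $[(X-1)/z]_z=O(1/(mz^2))$ beyond that. The result is $X=1+\varepsilon z+o(1)$, which is Eq. (5).

It remains to determine $a$. We claim that

$$\ell=2a^3,\qquad m\tau\nu\big|_{z=0}\to1-a^2,\qquad X_{zz}\to0\ \text{ uniformly near }z=0 .\tag{27}$$

If $a=1$, then $X\to1$ and $\tan\beta=qy\to0$ on the entire arc, which gives the last two limits. Since $E$ returns to zero, $\delta>0$ somewhere. By (ii), $u_*\to1$, and so $\ell=2$.

If $a<1$, choose a fixed $z_1>0$ such that $r\le2m$ and $\tau$ is bounded below on $|z|\le z_1$. Set

$$W(z)=\exp\Big[-\int_0^z\frac{(m-\tau)\,t\,dt}{u^2(1-t^2)}\Big].$$

Equations (12) and (13) say that $[W(\Lambda-L)]_z=-WL_z$. Since $W$ vanishes at $z=\pm1$,

$$W\,(\Lambda-L)=\int_z^1W\,dL=-\int_{-1}^zW\,dL .\tag{28}$$

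We have $W(t)\le W(z)e^{-m(t-z)^2/2}$ whenever $z$ lies between $0$ and $t$. As $0<L<1$, integration by parts bounds the contributions from beyond $\pm z_1$ by $2W(\pm z_1)$. On $|z|\le z_1$,

$$m^2L_z=\Big(\frac{\ell}{u^2}-2u+o(1)\Big)u_z,\qquad u_z=uqr^2(zq+\tau\nu)=O(1).$$

Hence $\Lambda-L=O(m^{-5/2})$ on $|z|\le z_1/2$. By Eq. (13), $m\delta\to0$ there, so $m\nu\to1$ and $X_{zz}\to0$. Finally, Eq. (28) gives $\int_{-1}^1WL_z\,dz=0$. The weight $W$ concentrates in a width of order $m^{-1/2}$ about $z=0$, where $u_z\to a\varepsilon(1-a^2)>0$. So $\ell=2a^3$, and Eq. (27) is proved.

Equation (13) at $z=0$ now gives $r_0=d-2+3a^2+o(1)$. Put $g=z\sqrt d$ and $\varepsilon_d=r_0q(r_0)$. On a fixed interval about $z=0$,

$$\frac{r-d}{\sqrt d}=-\varepsilon_dg+\frac{3a^2-2+\varepsilon^2g^2+o(1)(1+|g|^3)}{\sqrt d},$$

and the other directions have exponentially small weight. The variable $g$ is symmetric and converges, with all its moments, to a standard Gaussian. Insert this expansion and Eq. (24) in $p=\langle Q(r)\rangle$. The leading term averages to exactly $1/2$, and the next gives

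$$\zeta=\int\frac{dg}{\sqrt{2\pi}}\,e^{-(1+\varepsilon^2)g^2/2}\Big(3a^2-\frac53+\frac23\varepsilon^2g^2\Big)=\frac73a^3-a .$$

This equation has only one root in $(0,1]$, so the limits hold along the full sequence.

To obtain the entropy, integrate $dH_{\min}/dp=\lambda$ starting from $p_c$. Stirling's formula gives $\sqrt{2\pi d}\,j(d+1)=1-19/(12d)+O(d^{-2})$. Since $0<m\lambda<2$, dominated convergence applies, also down to $\zeta=0$. The coefficient of $1/d$ is therefore

$$-\frac{19}{12}+\int_a^12t^3(7t^2-1)\,dt=\frac14+\frac{a^4}2-\frac{7a^6}3 ,$$

which completes the proof of (C). At $p=1/2$ we have $a^2=3/7$, and the coefficient is $\frac14-\frac9{98}$. A plane through the origin has $H=\Gamma(d/2)/[2\sqrt\pi\,\Gamma(\frac{d+1}2)]$, for which the coefficient is $\frac14$.

To summarize, at small noise the best binary code for isotropic exponential inputs always has a closed convex boundary. Up to the spike probability $Q(d+1)$, the neuron should threshold the total stimulus energy $r^2$, which involves all $d$ projections equally. In high dimension this covers every fixed $p<1/2$. Above the transition the neuron acquires a preferred direction, although the input has none.

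These conclusions concern the functional (1) and the isotropic density, and do not apply to the product density of Ref. [2]. We have not shown that the ovoid is unique up to rotation at finite $d$, nor identified its limiting shape at exactly $p=1/2$.

---

[1] F. Attneave, Psychol. Rev. **61**, 183 (1954); H. B. Barlow, in *Sensory Communication* (MIT Press, 1961), p. 217.

[2] T. Sharpee and W. Bialek, *Neural decision boundaries for maximal information transmission*, PLoS ONE **2**, e646 (2007).

[3] C. Borell, Invent. Math. **30**, 207 (1975); V. N. Sudakov and B. S. Tsirel'son, J. Soviet Math. **9**, 9 (1978).

[4] D. L. Ruderman and W. Bialek, Phys. Rev. Lett. **73**, 814 (1994); S. Lyu and E. P. Simoncelli, Neural Comput. **21**, 1485 (2009).

[5] N. Huet, *Isoperimetry for spherically symmetric log-concave probability measures*, arXiv:0902.0743.

[6] C. Rosales, A. Cañete, V. Bayle and F. Morgan, Calc. Var. PDE **31**, 27 (2008). See Sec. 2, Propositions 3.2 and 3.6, Lemma 3.8 and Theorem 3.10.

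[7] A. V. Kolesnikov and R. I. Zhdanov, Contemp. Math. **545**, 123 (2011); arXiv:1002.1829.

[8] G. R. Chambers, J. Eur. Math. Soc. **21**, 2301 (2019).

[9] F. Cagnetti, M. Perugini and D. Stöger, *Rigidity for perimeter inequality under spherical symmetrisation*, arXiv:1908.04865. Their Theorem 1.1 says that symmetrization does not increase the Euclidean perimeter over any Borel set of radii. After truncation to large balls, this gives the inequality for $H$. It also shows that equality for $H$ implies equality of Euclidean perimeters.

Their Theorem 1.2 concerns sets of finite volume and perimeter. Suppose the radii at which the cap angle lies strictly between $0$ and $\pi$ form an interval, inside which the angle is locally absolutely continuous. Then equality forces the set to be an orthogonal image of its symmetrization. The interior of an ovoid meets these conditions, with interval $(r_-,r_+)$. For a centered ball the conclusion is immediate.

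[10] F. Morgan, Trans. Amer. Math. Soc. **355**, 5041 (2003); I. Tamanini, J. Reine Angew. Math. **334**, 27 (1982). Because $P$ is positive and locally Lipschitz, an optimal domain is locally an almost minimizer of Euclidean perimeter. Its boundary is $C^1$ outside a closed set of dimension at most $d-8$, and smooth on the regular part wherever $P$ is smooth. Its tangent cones are area minimizing, and a point with a flat tangent cone is regular. For a surface of revolution, a singular point off the axis would generate a singular set of dimension $d-2$. On the axis, for $d\ge3$, a cone $\theta=\text{const}$ is minimal only if it is flat. So there are no singular points.

[11] The isoperimetric profile of a log-concave probability density on $\mathbb R^d$ is concave on $(0,1)$. See E. Milman, Invent. Math. **177**, 1 (2009), Sec. 6, and the earlier work cited there.

[12] For $R\le1$, $j$ increases on $[0,R]$, so $j(R)$ exceeds the probability of the ball. The exterior of a sphere of radius $R'$ with that same probability does better, because $j(R')<Q(R')$.

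On a plane through the origin with $d\ge3$, take $\psi=r-m$. It has mean zero, and the bracket in Eq. (7) has mean $-1/(m-1)$. A point has zero capacity in dimension $m\ge2$, so $\psi$ can be cut off near the origin and at infinity, and its mean corrected, with arbitrarily small error. For $d=2$, displace the line by $\varepsilon$ near the origin, and restore $p$ with a smooth bump of height $O(\varepsilon)$ elsewhere. The integral of $e^{-\sqrt{y^2+\varepsilon^2}}$ falls by order $\varepsilon^2\ln(1/\varepsilon)$, while all other changes are $O(\varepsilon^2)$.

[13] Suppose $r_-=0$. Near the origin the surface is a $C^1$ graph with $\varphi\to0$ and $u\to0$, and Eq. (10) integrates to $y^mk=\int_0^yt^{m-1}(u-\lambda)\,dt$.

If $\lambda=0$, let $M(y)$ be the maximum of $|\tan\varphi|$ on $[0,y]$. Then $|u|\le|z|+|\sin\varphi|\le2M$, so $|\sin\varphi|\le2yM$. This forces $M=0$ for small $y$, and the component is the plane excluded in [12].

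If $\lambda\ne0$, orient the arc so that $\lambda<0$. Then $k,\kappa\to|\lambda|/m$, and Eq. (11) gives $u'\to|\lambda|/(2m)$. Near the origin we thus have $u>0$, $\Delta<0$ and $Z<0$, which has been excluded.

[14] A closely related comparison of tails, for weighted sums of gamma variables, appears in M. E. Bock, P. Diaconis, F. W. Huffer and M. D. Perlman, Canad. J. Statist. **15**, 387 (1987).

[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Sec. XVI.4, applied to a sum of $d$ exponential variables.

[16] S. G. Bobkov, Lecture Notes in Math. **1807**, 37 (2003), also stated as Theorem 1 of [5]. For a spherically symmetric log-concave density, the variance of a 1-Lipschitz function is at most a universal constant times the mean of $r^2/d$. Here that mean is $d+1$.
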